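# A short proof of the Gobet–Labart estimates for a local averaging operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove the weighted $L^2$ approximation and stability estimates of Gobet and Labart for a regularized kernel estimator and its gradient. As in their work, the design is uniform on a box, and the weight comes from a uniformly elliptic diffusion with bounded Lipschitz coefficients. No deviation inequality is needed. Their improved stability bound for centered random functions is proved for independent evaluations at the design points. Their argument uses this assumption implicitly, and we show that centering alone is not enough.

In [6], Gobet and Labart solve BSDEs by an algorithm which rebuilds a function and its gradient from values at random points, using a kernel operator $\mathcal P$. The estimates required of $\mathcal P$ form [6, Theorem 7.4] and are established in the note [7]. That proof treats the function and its gradient separately, and splits the error according to the size of several deviations. It also draws on exponential bounds and other estimates from [9, Chapter 12].

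The proof below rests on three observations:

- away from the spatial boundary of the box, one identity bounds the random error, gradient included, by two centered sums of independent variables;
- stability follows from the Cauchy–Schwarz inequality after leaving out one design point;
- the same pointwise stability bound suffices near the boundary, so no bias or variance is computed there.

Apart from elementary inequalities, we use only Aronson's Gaussian bounds, whose sole role is to identify the weight of the norm.

Several ingredients are known. Comparing a ratio of empirical means with the ratio of their expectations is the method of Collomb [3] and of Doukhan and Lang [5, Lemma 2]; see also [4, Proposition 2.4]. The bounds on the cutoff, the inequality $|r_n|\le f_n\sup|v|$ and the estimate of the boundary layer are used in [7], whose Lemma 4.7 already gives a Lipschitz bound for the undifferentiated error. Leaving out one point is a standard device for local averaging weights [8, Chapters 4–5]. Our contribution is to combine these ideas so that they handle the gradient without truncating any deviation.

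## 1 Definitions

We fix $T,\beta,\mu>0$ and use the following conventions.

- Points of $[0,T]\times\mathbb R^d$ are written $z=(t,x)$. The Euclidean norm is $|\cdot|$, the maximum norm is $|\cdot|_\infty$, and $Df:=(f,\partial_xf)$.
- We set $c_{0,1}(v)=\sup|v|+\sup|\partial_xv|$ and $c_{1,2}(v)=c_{0,1}(v)+\sup|\partial_tv|+\sup|\partial_x^2v|$. The best constant in $|\partial_xv(t,x)-\partial_xv(t',x)|\le c\sqrt{|t-t'|}$ is $c_{1/2}(v)$.
- $K_0(T)$ is a generic constant, nondecreasing in $T$, which otherwise depends only on $d,\beta,\mu$, the kernels and the constants of Hypothesis 1. We write $U\lesssim V$ for $U\le K_0(T)V$.

**Definition 1.1 (Operator $\mathcal P$).** Let $B=[-a,a]^d$ and $\lambda(B)=(2a)^d$. The design $\mathcal A=(Z_1,\dots,Z_n)$ consists of independent uniform points of $[0,T]\times B$. Given the observations $Y_i=v(Z_i)$, put

$$
r_n(z)=\delta_n\sum_{i=1}^n\kappa(z-Z_i)Y_i,\qquad f_n(z)=\delta_n\sum_{i=1}^n\kappa(z-Z_i),\qquad
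\mathcal Pv=\frac{r_n}{f_n}\,g\big(2^{d+1}T\lambda(B)f_n\big),
$$

with $\mathcal Pv=0$ where $f_n=0$. Here

- $\kappa(t,x)=K_t(t/h_t)K_x(x/h_x)$ and $\delta_n=1/(nh_th_x^d)$;
- $K_t$ is a bounded even probability density supported in $[-1,1]$;
- $K_x\in C^1(\mathbb R^d)$ is a probability density supported in $[-1,1]^d$;
- $g(y)=2y^2-y^4$ on $[0,1]$, $g=0$ on $(-\infty,0)$ and $g=1$ on $(1,\infty)$;
- $0<h_t\le\min(1,T/2)$, $0<h_x\le\min(1,a)$, and $\eta:=T\lambda(B)\delta_n\le1$.

The kernels and parameters of [7] satisfy these conditions.

**Definition 1.2 (Random functions).** A random function $v$ is always jointly measurable and independent of $\mathcal A$. Unless otherwise stated, $Y_i=v(Z_i)$. We speak of *independent evaluations* when instead $Y_i=v_i(Z_i)$, where $v_1,\dots,v_n$ are independent copies of $v$, jointly independent of $\mathcal A$.

**Definition 1.3 (Norms).** Let $X^x$ solve $dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dW_s$ with $X_0=x$, where $W$ is a $q$-dimensional Brownian motion. For $m\le 2$, set

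$$
\|v\|_{H^{m,\mu}_{\beta,X}}^2=\int_0^Te^{\beta s}\int_{\mathbb R^d}e^{-\mu|x|}\sum_{k\le m}\mathbb E|\partial_x^kv(s,X_s^x)|^2\,dx\,ds,
$$

where the expectation is over $X$ only. We omit $m$ when it is $0$.

**Hypothesis 1.** The coefficients $b$ and $\sigma$ are bounded, measurable, and Lipschitz in $x$ uniformly in $t$. Moreover $\sigma\sigma^*\ge\sigma_0\,\mathrm{Id}$ for some $\sigma_0>0$.

## 2 Main results

**Proposition 2.1.** *Under Hypothesis 1, let $v\in C^{1,2}([0,T]\times\mathbb R^d)$ have finite $c_{0,1}(v)$ and $c_{1/2}(v)$. Then*

$$
\begin{aligned}
&\mathbb E\|\mathcal Pv-v\|^2_{H^\mu_{\beta,X}}+\mathbb E\|\partial_x\mathcal Pv-\partial_xv\|^2_{H^\mu_{\beta,X}}\\
&\qquad\le\epsilon_1(\mathcal P)\Big(\|v\|^2_{H^{2,\mu}_{\beta,X}}+\|\partial_tv\|^2_{H^\mu_{\beta,X}}\Big)+\epsilon_2(\mathcal P)\big(c_{1/2}^2(v)+c_{0,1}^2(v)\big),
\end{aligned}
$$

*where*

$$
\epsilon_1(\mathcal P)=K_0(T)(h_t^2+h_x^2),\qquad
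\epsilon_2(\mathcal P)=K_0(T)\Big(h_t+e^{-\mu a}\frac{a^{d-1}}{h_x}+e^{-\mu a/\sqrt d}+\frac{T\lambda(B)\delta_n}{h_x^2}\Big).
$$

*If $c_{1,2}(v)<\infty$, the right-hand side can be replaced by $(\epsilon_1(\mathcal P)+\epsilon_2(\mathcal P))(c_{1/2}^2(v)+c_{1,2}^2(v))$. For a random $v$ satisfying these assumptions almost surely, both bounds hold with an expectation on the right.*

**Proposition 2.2.** *Under Hypothesis 1, let $v$ be a random function, observed in either way of Definition 1.2. Then*

$$
\mathbb E\|\mathcal Pv\|^2_{H^\mu_{\beta,X}}+\mathbb E\|\partial_x\mathcal Pv\|^2_{H^\mu_{\beta,X}}\le c_4(\mathcal P)\,\mathbb E\|v\|^2_{H^\mu_{\beta,X}},\qquad c_4(\mathcal P)=\frac{K_0(T)}{h_x^2}.
$$

*If $\mathbb Ev(z)=0$ for all $z$ and the evaluations are independent, $c_4(\mathcal P)$ can be replaced by*

$$
\epsilon_4(\mathcal P)=K_0(T)\frac{T\lambda(B)\delta_n}{h_x^2}.
$$

These are Propositions 2.1 and 2.2 of [7], where $\epsilon_1(\mathcal P)$ contains an additional term $K_0(T)\eta/h_x^2$ that we do not need. We prove them in Sections 4 and 5 respectively.

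**Remark 2.3.** Independence of the evaluations is not written in [7, Proposition 2.2]. It is used in the proof, which treats $r_n$ as a sum of independent terms. It also matches the algorithm as described in [10, Section 3.1], where each design point receives its own simulations.

If a single realization of $v$ is used at all points, the bound with $\epsilon_4(\mathcal P)$ is false. Indeed, let $v\equiv\varepsilon$ be a symmetric random sign, so that $\mathcal Pv=\varepsilon\,\mathcal P1$. Let $a\to\infty$, with $h_t=h_x=1/a$ and $n$ so large that $\eta\le a^{-3}$. Then $\epsilon_4(\mathcal P)\to0$, whereas Proposition 2.1, applied to the constant $1$, gives

$$
\mathbb E\|\mathcal Pv\|^2_{H^\mu_{\beta,X}}\longrightarrow\|1\|^2_{H^\mu_{\beta,X}}=\mathbb E\|v\|^2_{H^\mu_{\beta,X}}>0 .
$$

## 3 Properties of the norm and of the operator

Let

$$
\Theta=[-h_t,h_t]\times[-h_x,h_x]^d,\qquad \|f\|^2=\int_0^T\!\!\int_{\mathbb R^d}e^{-\mu|x|}|f(t,x)|^2\,dx\,dt .
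$$

Functions on $[0,T]\times\mathbb R^d$, and their derivatives once computed, are extended by $0$ for $t\notin[0,T]$. The first part of the next lemma is a known type of norm equivalence; see [2, 6].

**Lemma 3.1.** *Under Hypothesis 1, $\|f\|\lesssim\|f\|_{H^\mu_{\beta,X}}\lesssim\|f\|$. Moreover $\|f(\cdot-\theta)\|\lesssim\|f\|$ for all $\theta\in\Theta$.*

*Proof.* Aronson's bounds [1] state that, for $0<s\le T$, the variable $X^x_s$ has a density $p_s(x,\cdot)$ satisfying

$$
C^{-1}s^{-d/2}e^{-C|x-y|^2/s}\le p_s(x,y)\le Cs^{-d/2}e^{-|x-y|^2/(Cs)},\qquad C=K_0(T).
$$

(For a version covering Hypothesis 1, apply [11, Theorem 1.2(i)] with diffusion coefficient $(\sigma\sigma^*)^{1/2}$. The Gaussians there are centered within $s\sup|b|$ of $x$, which only affects $C$.)

The squared $H^\mu_{\beta,X}$-norm is the integral of $|f(s,y)|^2$ against $e^{\beta s}\nu(s,y)$, where $\nu(s,y)=\int e^{-\mu|x|}p_s(x,y)\,dx$. Substituting $x=y+\sqrt s\,u$ gives

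$$
C^{-1}\int e^{-\mu\sqrt T|u|-C|u|^2}du\le e^{\mu|y|}\nu(s,y)\le C\int e^{\mu\sqrt T|u|-|u|^2/C}du,
$$

which proves the first claim. For the second, a translation by $\theta\in\Theta$ changes the weight $e^{-\mu|x|}$ by a factor of at most $e^{\mu\sqrt d}$. ∎

It therefore suffices to prove both propositions for the norm $\|\cdot\|$. We rewrite the operator as

$$
\mathcal Pv=\phi(F)R,\qquad F=\eta\sum_i\kappa(\cdot-Z_i),\qquad R=\eta\sum_i\kappa(\cdot-Z_i)Y_i,
$$

where $\phi(u)=g(2^{d+1}u)/u$ and $\phi(0)=0$. The function $\phi$ is a polynomial on $[0,2^{-d-1}]$ and equals $1/u$ on $[2^{-d-1},\infty)$. It is $C^1$ on $[0,\infty)$ because $g'(1)=0$. Hence

$$
|\phi(u)|+(1+u)|\phi'(u)|\lesssim1\qquad(u\ge0).\tag{3.1}
$$

For a fixed $z$, put $\xi_i=\mathbf 1_\Theta(z-Z_i)$. The assumptions on the kernels give

$$
0\le\kappa(z-Z_i)\lesssim\xi_i,\qquad|D\kappa(z-Z_i)|\lesssim\xi_i/h_x.\tag{3.2}
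$$

Since $Z_1$ has density $1/(T\lambda(B))$ on $[0,T]\times B$, every $f\ge0$ satisfies

$$
n\eta\,\mathbb E[\xi_1f(Z_1)]\le\frac1{h_th_x^d}\int_\Theta f(z-\theta)\,d\theta .
\quad\text{In particular, } n\eta\,\mathbb E\xi_1\le2^{d+1}.\tag{3.3}
$$

**Lemma 3.2.** *Let $v$ be a random function with $\mathbb E\|v\|^2<\infty$, observed in either way. For every $z$,*

$$
\mathbb E|D\mathcal Pv(z)|^2\lesssim\frac1{h_x^2}\cdot\frac1{h_th_x^d}\int_\Theta\mathbb E\,v(z-\theta)^2\,d\theta .
$$

*If $v$ is centered and the evaluations are independent, the right-hand side can be multiplied by $\eta$.*

*Proof.* Let $S=\eta\sum_i\xi_i$. We have $D\mathcal Pv(z)=\sum_iw_iY_i$, where the vectors $w_i=\eta\,D[\phi(F)\kappa(\cdot-Z_i)](z)$ depend only on $\mathcal A$. By (3.2), $|\partial_xF(z)|\lesssim S/h_x$. The product rule, (3.1) and (3.2) then give

$$
|w_i|\lesssim\frac\eta{h_x}(1+S)\,\xi_i .
$$

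Set $V=\mathbb E\big[(1+S)\sum_i|w_i|^2Y_i^2\big]$. At most $S/\eta$ of the $w_i$ are nonzero, so Cauchy–Schwarz gives

$$
\mathbb E|D\mathcal Pv(z)|^2\le V/\eta .
$$

In the centered independent case, the $Y_i$ are square integrable and $\mathbb E[Y_iY_j\mid\mathcal A]=0$ for $i\ne j$. The cross terms vanish, and $\mathbb E|D\mathcal Pv(z)|^2\le V$.

To bound $V$, leave out the $i$-th point. The sum $S_i=\eta\sum_{j\ne i}\xi_j$ is independent of $(Z_i,Y_i)$, and $S\le1+S_i$. Expanding the cube and using $\mathbb ES\le2^{d+1}$, we find

$$
\mathbb ES_i^3\le(\mathbb ES)^3+3\eta(\mathbb ES)^2+\eta^2\,\mathbb ES\lesssim1 .
$$

Consequently

$$
V\lesssim\frac{\eta^2}{h_x^2}\sum_i\mathbb E\big[(2+S_i)^3\big]\,\mathbb E[\xi_iY_i^2]\lesssim\frac\eta{h_x^2}\;n\eta\,\mathbb E[\xi_1Y_1^2].
$$

Both claims now follow from (3.3) with $f(z')=\mathbb E\,v(z')^2$. ∎

## 4 Proof of Proposition 2.1

By conditioning on $v$, we may assume that it is deterministic. Let

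$$
I=\{(t,x):0\le t\le T,\ |x|_\infty<a-h_x\}.
$$

Write $\theta=(\tau,y)$, and let $\pi(d\theta)=\kappa(\theta)\,d\theta/(h_th_x^d)$, a probability measure on $\Theta$. On $I$ we compare $\mathcal Pv$ with the local mean

$$
\bar v(z)=\frac1{m(t)}\int v(z-\theta)\,\pi(d\theta),\qquad m(t)=\int\mathbf 1_{[0,T]}(t-\tau)\,\pi(d\theta).
$$

Since $h_t\le T/2$, one of the intervals $[t-h_t,t]$ and $[t,t+h_t]$ lies in $[0,T]$. As $K_t$ is even, it follows that $1/2\le m\le1$, and so $\phi(m)=1/m$.

For $z\in I$, the spatial window around $x$ is contained in $B$. Thus $\mathbb EF=m$ and $\mathbb ER=m\bar v$ on $I$. Because $m$ does not depend on $x$, differentiation under the integral gives, on $I$,

$$
\mathbb E\,DF=(m,0),\qquad\mathbb E\,DR=m\,D\bar v=\int Dv(\cdot-\theta)\,\pi(d\theta).\tag{4.1}
$$

### 4.1 Study of $D\mathcal Pv-D\bar v$ on $I$

The product rule and (4.1) yield the identity

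$$
D\mathcal Pv-D\bar v=\phi(F)\,(DR-\mathbb E\,DR)+\big(\phi(F)-\phi(m)\big)\,\mathbb E\,DR+\big(0,\ \phi'(F)R\,\partial_xF\big).
$$

By (4.1), $|\mathbb E\,DR|\le c_{0,1}(v)$. Since $\kappa\ge0$, we also have $|R|\le c_{0,1}(v)F$, so (3.1) gives $|\phi'(F)R|\lesssim c_{0,1}(v)$. Finally, $\phi$ is bounded and Lipschitz, and $(F-m,\partial_xF)=DF-\mathbb E\,DF$. Hence, for every realization of the design,

$$
|D\mathcal Pv-D\bar v|\lesssim|DR-\mathbb E\,DR|+c_{0,1}(v)\,|DF-\mathbb E\,DF| .
$$

The vector $DR(z)$ is a sum of $n$ independent terms with the same law. By (3.2) and (3.3),

$$
\mathbb E|DR-\mathbb E\,DR|^2\le n\eta^2c_{0,1}^2(v)\,\mathbb E|D\kappa(z-Z_1)|^2\lesssim c_{0,1}^2(v)\frac\eta{h_x^2}.
$$

The case $v=1$ is the corresponding bound for $DF$. Integrating against the weight, which has finite mass, we obtain

$$
\mathbb E\|\mathbf 1_I(D\mathcal Pv-D\bar v)\|^2\lesssim c_{0,1}^2(v)\frac\eta{h_x^2}.\tag{4.2}
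$$

### 4.2 Study of $D\bar v-Dv$ on $I$

By (4.1) and $m\ge1/2$,

$$
|D\bar v(z)-Dv(z)|\le2\int\mathbf 1_{[0,T]}(t-\tau)\,|Dv(z-\theta)-Dv(z)|\,\pi(d\theta).
$$

For $\theta\in\Theta$ with $t-\tau\in[0,T]$, the two components of the increment satisfy

$$
\begin{aligned}
|v(z-\theta)-v(z)|&\le\int_0^1\big(h_t|\partial_tv|+\sqrt d\,h_x|\partial_xv|\big)(z-s\theta)\,ds,\\
|\partial_xv(z-\theta)-\partial_xv(z)|&\le c_{1/2}(v)\sqrt{h_t}+\sqrt d\,h_x\int_0^1|\partial_x^2v|(t,x-sy)\,ds .
\end{aligned}
$$

The shifts $s\theta$ and $(0,sy)$ belong to $\Theta$. Minkowski's inequality and Lemma 3.1 therefore give

$$
\|\mathbf 1_I(D\bar v-Dv)\|^2\lesssim h_t^2\|\partial_tv\|^2+h_x^2\big(\|\partial_xv\|^2+\|\partial_x^2v\|^2\big)+h_t\,c_{1/2}^2(v).\tag{4.3}
$$

### 4.3 Study of $D\mathcal Pv-Dv$ outside $I$

Lemma 3.2 gives $\mathbb E|D\mathcal Pv|^2\lesssim c_{0,1}^2(v)/h_x^2$ everywhere, and $D\mathcal Pv=0$ when $|x|_\infty>a+h_x$. Outside $I$ we thus have

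$$
\mathbb E|D\mathcal Pv-Dv|^2\lesssim c_{0,1}^2(v)\big(h_x^{-2}\mathbf 1_L(x)+1\big),\qquad L=\{x:a-h_x\le|x|_\infty\le a+h_x\}.
$$

Since $h_x\le\min(1,a)$, the layer $L$ has volume $\lesssim a^{d-1}h_x$, and $e^{-\mu|x|}\lesssim e^{-\mu a}$ on it. The inequality $|x|\ge\sum_j|x_j|/\sqrt d$ also gives

$$
\int_{|x|_\infty\ge a-h_x}e^{-\mu|x|}dx\le d\int_{|x_1|\ge a-h_x}\prod_{j=1}^de^{-\mu|x_j|/\sqrt d}\,dx\lesssim e^{-\mu a/\sqrt d}.
$$

Hence

$$
\mathbb E\|\mathbf 1_{I^c}(D\mathcal Pv-Dv)\|^2\lesssim c_{0,1}^2(v)\Big(e^{-\mu a}\frac{a^{d-1}}{h_x}+e^{-\mu a/\sqrt d}\Big).\tag{4.4}
$$

### 4.4 Conclusion

Adding (4.2), (4.3) and (4.4), and changing norms by Lemma 3.1, proves the first bound of Proposition 2.1. The second follows because $\|f\|\lesssim\sup|f|$ and $c_{0,1}(v)\le c_{1,2}(v)$. ∎

## 5 Proof of Proposition 2.2

By Lemma 3.1, there is nothing to prove unless $\mathbb E\|v\|^2<\infty$. In that case, integrate the bound of Lemma 3.2 against $e^{-\mu|x|}\,dx\,dt$. Tonelli's theorem and Lemma 3.1 give

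$$
\mathbb E\|D\mathcal Pv\|^2\lesssim\frac1{h_x^2}\cdot\frac1{h_th_x^d}\int_\Theta\mathbb E\|v(\cdot-\theta)\|^2\,d\theta\lesssim\frac1{h_x^2}\,\mathbb E\|v\|^2 .
$$

For centered $v$ with independent evaluations, Lemma 3.2 supplies the additional factor $\eta=T\lambda(B)\delta_n$. ∎
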